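# Robust Wirtinger Flow for Coded Diffraction Patterns: The Price of Arbitrary Corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a flat signal in $\mathbb C^n$ from $K$ random coded diffraction patterns when an adversary replaces a fraction $\alpha$ of the magnitudes. With Gaussian measurements, a constant fraction can be corrected from $O(n)$ samples. We show that diffraction patterns obey a different law. A nearly linear-time variant of Robust Wirtinger Flow recovers the signal and the corruption exactly from $K=O(1+\alpha\log(e/\alpha)\log n)$ masks. With fewer masks, down to a constant number, it reaches relative error $\exp(-cK/(\alpha\log(e/\alpha)))$. For the Walsh–Hadamard transform, this number of masks is optimal in order among all estimators. For Fourier transforms of dyadic size, the number of masks and the exponent of the error are both optimal up to the factor $\log(e/\alpha)$.

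## 1 Introduction

Phase retrieval asks for a signal $x^*\in\mathbb C^n$ given the magnitudes of linear measurements. In imaging, a standard model for these measurements is a set of coded diffraction patterns,
$$y^{(k)}=\sqrt n\,|FD_kx^*|,\qquad 1\le k\le K, \tag{1.1}$$
where $F$ is a Fourier transform and the $D_k$ are random diagonal masks. There are $m=Kn$ magnitudes. Dead or saturated detector pixels can make a fraction $\alpha$ of them arbitrarily wrong.

Chen, Wang, Zhang and Gu (2017) introduced Robust Wirtinger Flow, which estimates the corruption by hard thresholding and the signal by gradient steps. Their guarantee is stated for Gaussian sensing vectors, with $m=O(n)$ and $\alpha=O(1/\log m)$. They conjectured that the logarithm comes only from the analysis. Their image experiments use (1.1), for which they give no theory.

In the Gaussian model, a constant fraction can indeed be corrected from $O(n)$ samples (Hand, 2017). We ask how many masks are needed to correct a fraction $\alpha$ in the model (1.1). Our contributions are the following.

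- **Exact recovery.** For flat signals, $O(1+\alpha\log(e/\alpha)\log n)$ masks suffice to recover the signal and the corruption. The adversary may see the masks and the signal. The algorithm converges linearly and is stable under dense noise.
- **Recovery with fewer masks.** A constant number of masks already tolerates a constant fraction of corruption, up to an error that is exponentially small in $K/(\alpha\log(e/\alpha))$.
- **Lower bounds for all estimators.** The number of masks above is necessary for the Walsh–Hadamard transform. For every Fourier transform of dyadic size, an error $e^{-O(K/\alpha)}$ is unavoidable when $K\lesssim\alpha\log n$. Thus exact recovery from $O(n)$ diffraction measurements requires $\alpha=O(1/\log m)$. In this model the logarithm is real.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $A^H$ for the adjoint, and $\langle u,v\rangle=u^Hv$. Scalar functions and products of vectors act entrywise, and $\operatorname{avg}$ is the average of the entries. We set $\operatorname{sgn}z=z/|z|$ and $\operatorname{sgn}0=0$. The restriction of $v$ to a set $S$ is $v_S$. A vector in $\mathbb C^n$ is *$\delta$-sparse* if it has at most $\delta n$ nonzero entries. Inside expectations, $g\sim\mathcal{CN}(0,1)$. The constant $C$ may change from line to line.

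**Organization.** Section 2 reviews earlier work. Sections 3, 4 and 5 give the model, the algorithm and the results. Section 6 states the main lemmas, and Section 7 concludes. The appendices contain complete proofs.

## 2 Related Work

Most of the theory of robust phase retrieval assumes independent sensing vectors. Zhang, Chi and Liang (2016) used median truncation, Hand (2017) used lifting, and Duchi and Ruan (2019) used composite optimization. Huang, Li and Xu (2023) computed sharp outlier thresholds for least absolute deviations. These arguments use the fact that no small set of measurements dominates any direction. For diffraction patterns with few masks, this fact is false.

For coded diffraction patterns, Candès, Li and Soltanolkotabi (2015) proved recovery from $O(\log^4n)$ masks. Gross, Krahmer and Kueng (2017) reduced this to $O(\log^2n)$, and Huang and Li (2026) to $O(\log n)$. Dense noise and nonconvex methods are studied by Huang, Wen and Zhang (2025), Cai et al. (2026), and Huang and Wang (2026). These works treat general signals, under their own conditions on the masks. Chen, Fannjiang and Liu (2018) proved local convergence of alternating projections with one or two patterns, without a dimension-free rate. To our knowledge, no published result gives the tradeoff between the number of masks and adversarial corruption.

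We borrow several ideas.

- Thresholding the residuals comes from Bhatia, Jain and Kar (2015) and Chen et al. (2017). Projecting onto flat vectors follows Yi et al. (2016).
- Our initialization adapts the spectral filters of Dong, Hopkins and Li (2019) and Jambulapati, Li and Tian (2020).
- Lemma D.2 is a vector-valued, truncated form of a descent argument. Burstein, Iosevich and Krause (2026a,b) used arguments of this kind to sharpen restricted isometry and related bounds. It is also related to the lemma of Chang (2002) and the level decomposition of Haviv and Regev (2016).
- The lower bounds use the combs of Donoho and Stark (1989), and a count of subspaces as in Green (2005) and Błasiok et al. (2019).

## 3 Problem Setup

Let $F$ be any $n\times n$ unitary matrix whose entries have modulus $n^{-1/2}$. Examples are the discrete Fourier transform in any dimension and the Walsh–Hadamard transform. The diagonal entries $d_{kj}$ of $D_1,\dots,D_K$ are independent and uniform on $\{\pm1,\pm i\}$, as in the experiments of Chen et al. (2017).

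Put $A_k=\sqrt nFD_k$, and stack these matrices into $A\in\mathbb C^{m\times n}$. Then $A^HA=mI$ and $\operatorname{avg}|A_kh|^2=\|h\|^2$. We observe
$$y=|Ax^*|+\eta^*+\nu,\qquad \|\eta^*\|_0\le\alpha m. \tag{3.1}$$
The corruption $\eta^*\in\mathbb R^m$ and the noise $\nu\in\mathbb R^m$ may depend on $A$ and $x^*$.

The signal is fixed before the masks are drawn. We assume that it is *$\mu$-flat*:
$$\|x^*\|_\infty\le\mu\|x^*\|/\sqrt n .$$
Some restriction is necessary, because all standard basis vectors give the same magnitudes. The error is $\operatorname{dist}(x,x^*)=\min_{|\zeta|=1}\|x-\zeta x^*\|$.

Our results are expressed through
$$\psi(\alpha)=\alpha\log(e/\alpha),\qquad 
\rho_c(\alpha)=\begin{cases}0,& cK\ge\psi(\alpha)\log n,\\ \exp\big(-cK/\psi(\alpha)\big),&\text{otherwise.}\end{cases}$$
Since $\psi\le1$ on $(0,1]$, we always have $\rho_c(\alpha)\le e^{-cK}$.

## 4 The Proposed Algorithm

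Let $\mathcal H$ keep the $\lfloor\alpha m\rfloor$ entries of largest magnitude and set the others to zero. Let $C_0$ be a large universal constant, and let $p=\lceil C_0\log n\rceil$.

**Algorithm 1** (Robust Wirtinger Flow for diffraction patterns)

**Input:** $y$, the masks, and the bounds $\alpha$ and $\mu$.

*Stage I: Initialization*

1. Set $\eta^{(0)}=\mathcal H(y)$, $\hat y=y-\eta^{(0)}$ and $\lambda_0=\|\hat y\|/\sqrt m$. Let $\mathcal P$ be the projection onto $\{v:\|v\|_\infty\le2\mu\lambda_0/\sqrt n\}$.
2. Set $Y=\frac1mA^H\operatorname{diag}\big(1-e^{-\hat y^2/\lambda_0^2}\big)A$ and $W=I$.
3. Draw $\xi\sim\mathcal{CN}(0,I)$. Let $u$ be $(WYW)^p\xi$ scaled to unit norm, and let $J=\{j:|u_j|>C_0\mu/\sqrt n\}$.
4. If $\|u_J\|>10^{-4}$, multiply $W_{jj}$ by $e^{-1/p}$ for each $j\in J$ and return to Step 3. Otherwise set $x^{(0)}=\mathcal P(\lambda_0u)$.

*Stage II: Gradient Descent.* For $t=0,1,\dots$, set
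$$\eta^{(t+1)}=\mathcal H\big(y-|Ax^{(t)}|\big),$$
$$x^{(t+1)}=\mathcal P\Big(x^{(t)}-\tfrac1mA^H\big[(|Ax^{(t)}|+\eta^{(t+1)}-y)\operatorname{sgn}(Ax^{(t)})\big]\Big).$$

Stage II is the iteration of Chen et al. (2017) with unit step size, followed by clipping. Stage I needs a larger change, because with few masks the adversary can create many leading eigenvectors of $Y$. These false eigenvectors are spiky, and Steps 3 and 4 damp the coordinates that carry them.

## 5 Main Theory

**Theorem 5.1.** There is a universal $c>0$, and for each $\mu\ge1$ a number $K_0(\mu)$, with the following property. Let $x^*\neq0$ be $\mu$-flat, $K_0(\mu)\le K\le n$ and $0<\alpha\le c$. With probability at least $1-1/n$ over the masks, the following holds for all $\eta^*$ in (3.1) and all $\nu$ with $\|\nu\|\le c\sqrt m\|x^*\|$.

With probability at least $1-1/n$ over the draws in Step 3, Stage I ends after $O(\log n)$ rounds, and for every $t\ge0$,
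$$\max\Big\{\operatorname{dist}(x^{(t)},x^*),\ \frac{\|\eta^{(t+1)}-\eta^*\|}{\sqrt m}\Big\}\le\Big(\frac{0.96^t}{10}+\rho_c(\alpha)\Big)\|x^*\|+75\,\frac{\|\nu\|}{\sqrt m}.$$

**Remark 5.2.** The three terms are the optimization error, the error caused by corruption, and the error caused by noise. None depends on the size of the corrupted values. With a fast transform, Stage I costs $O(m\log^3n)$ operations and each later iteration costs $O(m\log n)$.

**Corollary 5.3.** In Theorem 5.1, suppose that $\nu=0$ and $K\ge c^{-1}\psi(\alpha)\log n$. Then $x^{(t)}$ converges linearly to $x^*$ up to a global phase, and $\eta^{(t)}$ converges linearly to $\eta^*$.

The next theorem applies to any estimator $\hat x$, possibly randomized, that sees $y$ and the masks.

**Theorem 5.4.** Let $n$ be a sufficiently large power of two, $0<\alpha\le1$ and $\nu=0$.

(a) Let $F$ be the Fourier matrix of any abelian group of order $n$, and let $K\le\frac18\alpha\log n$. For every estimator there are a $1$-flat unit signal and a corruption as in (3.1) such that
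$$\mathbb P\big(\operatorname{dist}(\hat x,x^*)\ge\tfrac12\,4^{-K/\alpha}\big)\ge\tfrac13 .$$
The corruption consists of dead pixels at fixed locations.

(b) Let $F$ be the Walsh–Hadamard matrix, and let $K\le\frac18\psi(\alpha)\log n$. For every estimator there are a $2$-flat signal and a corruption as in (3.1) such that $\mathbb P(\operatorname{dist}(\hat x,x^*)=0)\le1/3$.

**Remark 5.5.** Fix $\mu\ge2$ and let $\alpha\le c$. For the Walsh–Hadamard transform, the sample complexity of exact recovery is therefore
$$m\asymp n\,\big(1+\alpha\log(e/\alpha)\log n\big).$$
For dyadic Fourier transforms with $K_0\le K\le\frac18\alpha\log n$, the best possible relative error lies between $e^{-CK/\alpha}$ and $e^{-cK/\psi(\alpha)}$. With a large constant number of masks, the largest exactly correctable fraction lies between the orders $1/(\log n\log\log n)$ and $1/\log n$.

## 6 Proof Sketch of the Main Theorem

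By scaling, assume $\|x^*\|=1$, and write $x=x^*$. Since $n\ge K\ge K_0(\mu)$, we may take $n$ as large as needed.

The usual approach would compare $Ah$ with a Gaussian vector, uniformly in $h$. This fails here, because for some $h$ all $K$ patterns are supported on a vanishing fraction of the pixels. Two lemmas replace that comparison. The first bounds how far $Ah$ can concentrate.

**Lemma 6.1** (Uncertainty principle). For each $\varepsilon\in(0,1)$ there is $c=c(\varepsilon)>0$ such that the following holds when $K\ge1/c$, $n\ge3$ and $0<\beta\le c$. With probability at least $1-n^{-6}$, for all $h$ and all $|S|\le\beta m$,
$$\|(Ah)_S\|/\sqrt m\le\varepsilon\|h\|+\rho_c(\beta)\sqrt n\,\|h\|_\infty .$$

The second says that $Ah$, however concentrated, behaves as if it were independent of $Ax$. Call $\chi:\mathbb C\to\mathbb R$ *admissible* if $|\chi(0)|\le1$ and
$$|\chi(z)-\chi(z')|\le(1+|z|+|z'|)\,|z-z'| .$$

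**Lemma 6.2** (Decoupling). Let $\varphi:\mathbb C\to\mathbb R$ be continuous and vanish at infinity, and let $\varepsilon>0$. Suppose that $K_0(\varphi,\varepsilon,\mu)\le K\le n$. For each admissible $\chi$, with probability at least $1-n^{-3}$,
$$\sup_{h\perp x,\ \|h\|=1}\big|\operatorname{avg}\big[(\varphi(Ax)-\mathbb E\varphi(g))\,\chi(Ah)\big]\big|\le\varepsilon .$$

### 6.1 Robust Initialization

These lemmas determine the quadratic form of $Y$ on flat vectors. That is all Stage I needs.

**Lemma 6.3.** Suppose that $0\preceq Y\preceq I$ and that
$$\big|v^HYv-\tfrac12\|v\|^2-\tfrac14|\langle x,v\rangle|^2\big|\le10^{-4} \tag{6.1}$$
whenever $\|v\|\le1$ and $\|v\|_\infty\le C_0\mu/\sqrt n$. With probability at least $1-1/n$, Steps 3 and 4 stop after $O(\log n)$ rounds, with $\operatorname{dist}(u,x)\le0.09$.

### 6.2 Convergence Analysis

The error caused by wrong phases is measured by
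$$\Theta(g,z)=|g|^2\,|\operatorname{sgn}(g+z)-\operatorname{sgn}g|^2 .$$
We show that $\mathbb E\Theta(g,z)\le\frac78|z|^2$ for every fixed $z$. After decoupling, the distribution of the entries of $Av$ therefore does not matter.

**Lemma 6.4.** If $K_0(\mu)\le K\le n$, then with probability at least $1-Cn^{-2}$,
$$\operatorname{avg}\Theta(Ax,Av)\le0.89\,\|v\|^2\qquad\text{for all }v\perp x,\ \|v\|\le1 .$$

This gives a contraction for clean data. Lemma 6.1 controls the additional error from thresholding.

## 7 Conclusions and Future Work

We have determined the price of arbitrary corruption in coded diffraction imaging of flat signals. The answer is tight up to constants for exact recovery with the Walsh–Hadamard transform. A factor $\log(e/\alpha)$ remains open for exact recovery with the cyclic Fourier transform, and in the exponent of the error below the threshold. Our constants are not optimized, and we do not claim that they cover the twelve masks used by Chen et al. (2017).

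## A Proof of Theorem 5.1

With $c(\cdot)$ from Lemma 6.1, define the universal constants
$$\varepsilon=10^{-4},\quad \beta=c(\varepsilon/4),\quad\varepsilon_1=\varepsilon\sqrt\beta/40,\quad c_1=c(\varepsilon_1),\quad c=\min\{c_1/4,\ \varepsilon_1/3\}.$$
Put $\theta=\rho_{c_1}(2\alpha)$ and $\bar\nu=\|\nu\|/\sqrt m\le\varepsilon_1/3$. Since $\psi(2\alpha)\le2\psi(\alpha)$, we have $\theta\le\rho_c(\alpha)^2\le e^{-cK}\rho_c(\alpha)$. For large $K_0(\mu)$, it follows that
$$\mu\theta\le\varepsilon_1,\qquad200\mu\theta\le\rho_c(\alpha).$$

Apply Lemma 6.1 twice, with parameters $(\varepsilon_1,2\alpha)$ and $(\varepsilon/4,\beta)$. The first application gives
$$\|(Ah)_S\|/\sqrt m\le\varepsilon_1\|h\|+\theta\sqrt n\|h\|_\infty\qquad(|S|\le2\alpha m). \tag{A.1}$$
For $v$ as in (6.1), the second gives
$$\|(Av)_S\|/\sqrt m\le\varepsilon/4+C_0\mu e^{-\beta K}\le\varepsilon/2\qquad(|S|\le\beta m). \tag{A.2}$$
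We also use Lemma 6.4 and a bounded number of instances of Lemma 6.2. All these events depend only on the masks, and together they have probability at least $1-1/n$.

### A.1 Robust Initialization

Let $Y_0=\frac1mA^H\operatorname{diag}(1-e^{-|Ax|^2})A$. For a unit vector $h\perp x$,
$$h^HY_0h=1-\operatorname{avg}\big[e^{-|Ax|^2}|Ah|^2\big],\qquad x^HY_0x=1-\operatorname{avg}\big[|Ax|^2e^{-|Ax|^2}\big],$$
$$x^HY_0h=-\operatorname{avg}\big[\overline{Ax}\,e^{-|Ax|^2}Ah\big].$$
Apply Lemma 6.2 with $\chi(z)=|z|^2$, $1$, $\operatorname{Re}z$ and $\operatorname{Im}z$. The relevant means are $\mathbb Ee^{-|g|^2}=\frac12$, $\mathbb E|g|^2e^{-|g|^2}=\frac14$ and $\mathbb E\bar ge^{-|g|^2}=0$. We obtain
$$\|Y_0-\tfrac12I-\tfrac14xx^H\|\le\varepsilon/2 .$$

Next, $\hat y-|Ax|=\nu+\eta^*-\eta^{(0)}$. Lemma D.1 and (A.1) give
$$\big\|\hat y-|Ax|\big\|/\sqrt m\le2(\varepsilon_1+\mu\theta)+3\bar\nu\le5\varepsilon_1 .$$
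Hence $|\lambda_0-1|\le5\varepsilon_1$ and $\|\hat y/\lambda_0-|Ax|\|/\sqrt m\le10\varepsilon_1$.

The function $e^{-s^2}$ is $1$-Lipschitz. So the weights in $Y$ and $Y_0$ differ by more than $\varepsilon/4$ on at most $(40\varepsilon_1/\varepsilon)^2m=\beta m$ indices. They never differ by more than $1$. By (A.2), $|v^H(Y-Y_0)v|\le\varepsilon/2$ for $v$ as in (6.1).

Thus (6.1) holds, and Lemma 6.3 gives $\operatorname{dist}(\lambda_0u,x)\le1/10$. The projection $\mathcal P$ is nonexpansive and fixes every phase multiple of $x$. Therefore $\operatorname{dist}(x^{(0)},x)\le1/10$.

### A.2 Convergence Analysis

Suppose that $\Delta_t=\operatorname{dist}(x^{(t)},x)\le1/10$. The iteration commutes with a global phase, so we may assume $\Delta_t=\|x^{(t)}-x\|$. Then $x^{(t)}=a(x+v)$ with $a>0$ and $v\perp x$. The angle between $x^{(t)}$ and $x$ has tangent $\|v\|$ and sine at most $\Delta_t$. Hence $\|v\|\le\Delta_t/\sqrt{0.99}$.

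We have $\|x^{(t)}-x\|_\infty\le4\mu/\sqrt n$. Apply Lemma D.1 with $b=|Ax|-|Ax^{(t)}|+\nu$, and then (A.1):
$$\|\eta^{(t+1)}-\eta^*\|/\sqrt m\le0.01\Delta_t+8\mu\theta+2\bar\nu. \tag{A.3}$$
Since $A^HA=mI$, the next iterate before projection differs from $x$ by
$$\tfrac1mA^H\Big[|Ax|\big(\operatorname{sgn}(Ax+Av)-\operatorname{sgn}Ax\big)+(\nu+\eta^*-\eta^{(t+1)})\operatorname{sgn}Ax^{(t)}\Big].$$
By Lemma 6.4, the first term contributes at most $\sqrt{0.89/0.99}\,\Delta_t\le0.95\Delta_t$. Thus
$$\Delta_{t+1}\le0.96\Delta_t+8\mu\theta+3\bar\nu .$$
Because $8\mu\theta+3\bar\nu\le9\varepsilon_1<0.004$, we again have $\Delta_{t+1}\le1/10$. By induction,
$$\Delta_t\le0.96^t/10+200\mu\theta+75\bar\nu .$$
By (A.3), the same bound holds for the corruption. Since $200\mu\theta\le\rho_c(\alpha)$, the theorem follows. ∎

## B Proof of Theorem 5.4

Let $s=2^t$ be the smallest power of two with $s\ge1/\alpha$. Then $s<2/\alpha$.

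**(a)** The hypothesis gives $4^{Ks}\le\sqrt n$ and $s\le\log n$. Fix a subgroup $H$ of order $s$. If a vector is constant on the cosets of $H$, its Fourier transform is supported on the annihilator $H^\perp$, which has $n/s\le\alpha n$ elements. The adversary records zero on $H^\perp$ in every pattern.

Call a coset *hidden* if all masks equal $1$ on it. The number of hidden cosets is binomial, with mean $4^{-Ks}n/s\ge\sqrt n/\log n$. By Chebyshev's inequality, with probability at least $2/3$ their proportion $q$ satisfies
$$\tfrac12\,4^{-Ks}\le q\le\tfrac32\,4^{-Ks}<\tfrac12 .$$

Draw $x$ by assigning to each coset an independent uniform value $\pm n^{-1/2}$. Let $x'$ be $x$ with its signs reversed on the hidden cosets. Then $D_k(x-x')=x-x'$ is constant on cosets, so $x$ and $x'$ give the same corrupted data. Moreover $\operatorname{dist}(x,x')=2\sqrt q$.

Given the masks, $x\mapsto x'$ is a measure-preserving involution. So the error is at least $\sqrt q\ge\frac124^{-K/\alpha}$ with conditional probability at least $1/2$. Since $x$ is independent of the masks, averaging produces a fixed signal for which this happens with probability at least $1/3$.

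**(b)** Since $t+1\ge\log(e/\alpha)$, we have $Ks/(t+1)\le\frac14\log n$. In particular $s\le\log^2n$. The sequence $2^i/(i+1)$ is nondecreasing, so
$$4^{K2^i}\le n^{(i+1)/2}\qquad(0\le i\le t).$$

Let $X$ count the $t$-dimensional affine subspaces of $\mathbb F_2^{\log_2n}$ on which all masks equal $1$. A uniformly random $t$-dimensional affine subspace contains $i+1$ given affinely independent points with probability at most $(s/n)^{i+1}$. So two independent ones, $U$ and $U'$, meet in dimension $i$ with probability at most $(s^2/n)^{i+1}$. Therefore
$$\frac{\mathbb EX^2}{(\mathbb EX)^2}=\mathbb E\,4^{K|U\cap U'|}\le1+\sum_{i=0}^t\Big(\frac{s^2}{\sqrt n}\Big)^{i+1}=1+o(1).$$
With probability $1-o(1)$, there is thus a subspace $U$ counted by $X$. The adversary records zero on the support of $F\mathbf 1_U$, which has $n/s$ elements.

Draw $x$ uniformly from $[1,2]^n$. This signal is $2$-flat. The data are constant along each line $x+\mathbb R\mathbf 1_U$, and any one output is at distance zero from at most one point of the cube. By Fubini's theorem, exact recovery has probability zero when $X>0$. Averaging over $x$ completes the proof. ∎

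## C Proof of Technical Lemmas in Section 6

### C.1 Proof of Lemma 6.1

Set
$$\delta=4\beta/\varepsilon^2,\qquad\gamma=\varepsilon/4,\qquad a=cK/\psi(\beta),\qquad N=\min\{n,e^{4a}\}.$$
For small $c$ we have $\delta\le1$. Also $a\ge1/\psi(\beta)\ge\max\{1,\log(1/\beta)\}$.

Take the collection of Lemma D.2 with $U=F^H$ and $R=K$. For $b:[n]\to\mathbb C^K$, define $Z_b(j)=\sum_k\bar d_{kj}b_k(j)$. These variables are independent over $j$, and $|Z_b(j)|\le\sqrt K|b(j)|$.

Consider a triple $(l,b,\kappa)$ in the collection. Hoeffding's inequality gives $\mathbb E\exp(|Z_b(j)|^2/C|b(j)|^2)\le e$ when $b(j)\ne0$. Since $|b(j)|\le6B_l$, Jensen's inequality gives
$$\mathbb E\exp\big(|Z_b(j)|^2/36CB_l^2\big)\le\exp\big(|b(j)|^2/36B_l^2\big).$$
By Markov's inequality and a union bound, with probability at least $1-n^{-6}$ every triple satisfies
$$\|Z_b\|^2\le C(\|b\|^2+B_l^2\kappa). \tag{C.1}$$

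Fix $S$ and $h$. At most $\varepsilon^2K/4$ patterns contain more than $\delta n$ indices of $S$. They contribute at most $\varepsilon\|h\|/2$ to $\|(Ah)_S\|/\sqrt m$. By duality, the other patterns contribute
$$K^{-1/2}\operatorname{Re}\langle h,Z_V\rangle,\qquad V(j)=\big((F^Hu_k)_j\big)_{k\le K},$$
for some $\delta$-sparse vectors $u_k$ with $\sum_k\|u_k\|^2\le1$.

Take $J$ and the $b_l$ from Lemma D.2. The $b_l$ have disjoint supports, so (C.1) gives
$$K^{-1/2}\|(Z_V)_{J^c}\|\le\gamma+C\Big(\frac1K+\frac{\psi(\delta)}{\gamma^2}\Big(1+\frac{4a}K\Big)\Big)^{1/2}.$$
Here $1/K\le c$ and $\psi(\delta)(1+4a/K)\le4\varepsilon^{-2}(\psi(c)+4c)$. The right side is therefore at most $\varepsilon/2$ for small $c$.

If $N=n$, then $J$ is empty and we are done. Otherwise $\rho_c(\beta)=e^{-a}$ and $|J|\le n/(\delta N)\le ne^{-2a}$. Since $K^{-1/2}\|Z_V\|\le1$, the coordinates in $J$ contribute at most $\|h_J\|\le e^{-a}\sqrt n\|h\|_\infty$. ∎

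### C.2 Proof of Lemma 6.2

In this proof $C$ may depend on $\varphi$. It suffices to obtain the bound $C\varepsilon$. For admissible $\chi$ and $\|h\|,\|h'\|\le1$,
$$\operatorname{avg}|\chi(A_kh)|\le3,\qquad\operatorname{avg}|\chi(A_kh)-\chi(A_kh')|\le3\|h-h'\|. \tag{C.2}$$
By the first bound and uniform approximation, we may assume that $\varphi$ is smooth and compactly supported. Put $\varphi_0=\varphi-\mathbb E\varphi(g)$.

Let $\sigma(s)=\min\{1,(2-s)_+\}$. For any $L\ge1$, the function $\chi_<(z)=\chi(z)\sigma(|z|/L)$ is four times an admissible function. Write $\chi_>=\chi-\chi_<$. Steps 1–3 treat $\chi_>$ for a large constant $L$, and Step 4 treats $\chi_<$.

**Step 1: sparse inputs.** Let $L_r=L^{2^r}$ and $\lambda_r=\log L_r$. The index $r\ge0$ ranges over the values with $L_r\le\sqrt n$. On $|z|\le\sqrt n$ we have $\chi_>=\sum_r\chi_r$, where
$$\chi_r(z)=\chi(z)\big(\sigma(|z|/L_{r+1})-\sigma(|z|/L_r)\big).$$
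This range suffices, because $\|A_kw\|_\infty\le\sqrt n\|w\|$. The function $\chi_r$ vanishes unless $L_r<|z|<2L_r^2$, and
$$|\chi_r(z)-\chi_r(z')|\le C(|z|+|z'|)|z-z'|. \tag{C.3}$$

Let $f_k=\varphi(A_kx)-\mathbb E\varphi(A_kx)$. By Lemma D.3(ii), $f_k$ differs from $\varphi_0(A_kx)$ by at most $C\mu/\sqrt n$ in each entry. We claim that with probability at least $1-n^{-4}$,
$$\big|\operatorname{avg}[f_k\,\chi_r(\sqrt nFu)]\big|\le C\big(\lambda_r^{-1}+\mu\lambda_r^2L_r^{-1/4}\big) \tag{C.4}$$
for all $k$, all $r$, and all $L_r^{-1/2}$-sparse $u$ with $\|u\|\le1$.

Use Lemma D.2 with $U=F$, $R=1$, $\delta=L_r^{-1/2}$, $\gamma=1/\lambda_r$ and $N=\min\{n,4L_r^{9/2}\}$. For each triple $(l,b,\kappa)$, we have $\|\chi_r(\sqrt nb)\|/n\le CB_l\|b\|$. By Lemma D.3(i), except with probability $Ce^{-\kappa}$,
$$\big|\operatorname{avg}[f_k\,\chi_r(\sqrt nb)]\big|\le C\mu B_l\|b\|\sqrt\kappa .$$
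Take a union bound over the triples, $k$ and $r$.

Given $u$, sum this bound over its pieces $b_l$. Cauchy–Schwarz and Lemma D.2(iii) bound the sum by $C\mu\lambda_r^2L_r^{-1/4}$. Outside $J$, replacing $Fu$ by $\sum_lb_l$ costs at most $C\gamma$, by (C.3). If $J$ is nonempty, then $N<n$, and $\sqrt n|Fu|>2L_r^2$ on $J$. So $\chi_r$ vanishes there. This proves (C.4).

**Step 2: a correction for each mask.** Let $\vartheta_r(a)$ equal $1$ for $a\le L_r^{1/4}$, equal $0$ for $a\ge L_r^{1/2}$, and be affine in $\log a$ in between. Define the nonlinear map
$$(T_rv)_j=\vartheta_r(\sqrt n|v_j|)\,v_j .$$
It commutes with the masks, and $\|T_rv\|_\infty\le\sqrt{L_r/n}$. If $\|v\|\le1$, then $v-T_rv$ is $L_r^{-1/2}$-sparse and has norm at most $1$.

We have $|\vartheta_r(a)-\vartheta_r(b)|\le4|\log(a/b)|/\lambda_r$ and $ab|\log(a/b)|\le(a^2+b^2)/2$. Hence
$$|\langle T_rw,v\rangle-\langle w,T_rv\rangle|\le4/\lambda_r\qquad(\|v\|,\|w\|\le1). \tag{C.5}$$

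For each coordinate set of size $\lfloor2n/L_r^2\rfloor$, choose a $\frac12$-net of the unit vectors supported there. Let $\mathcal N_r$ be the union of these nets. By the volume bound, we may arrange that $\log(1+|\mathcal N_r|)\le Cn\lambda_r/L_r^2$.

Fix a unit vector $h$ and a mask $k$, and start from $w=h$. Whenever some $r$ and $u\in\mathcal N_r$ satisfy
$$\operatorname{Re}\langle w,D_k^HT_rF^Hu\rangle>1/\lambda_r,$$
subtract $D_k^HT_rF^Hu/\lambda_r$ from $w$. Each such step decreases $\|w\|^2$ by at least $\lambda_r^{-2}$, so at most $\lambda_r^2$ steps use the index $r$. The process ends at a vector $w_k=h-s_k$ with $\|w_k\|\le1$.

By the stopping rule and (C.5), $\operatorname{Re}\langle FD_kT_rw_k,u\rangle\le5/\lambda_r$ for all $u\in\mathcal N_r$. Consequently
$$\|(FD_kT_rw_k)_\Omega\|\le10/\lambda_r\qquad\text{whenever }|\Omega|\le2n/L_r^2. \tag{C.6}$$

Let $\Omega$ be the set where $|A_kw_k|$ or $|A_k(w_k-T_rw_k)|$ exceeds $L_r$. It has at most $2n/L_r^2$ elements, and $\chi_r$ vanishes at both vectors outside it. By (C.3) and (C.6),
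$$\operatorname{avg}\big|\chi_r(A_kw_k)-\chi_r(A_k(w_k-T_rw_k))\big|\le C/\lambda_r .$$
Apply (C.4) to $u=D_k(w_k-T_rw_k)$, sum over $r$, and use (C.2) to return from $w_k$ to $h$:
$$\big|\operatorname{avg}[f_k\,\chi_>(A_kh)]\big|\le C\Big(\frac1{\log L}+\mu L^{-1/5}+\|s_k\|\Big). \tag{C.7}$$

**Step 3: the corrections are small on average.** Let $\mathcal T_r$ be the set of sums of at most $\lambda_r^2$ vectors $T_rF^Hu/\lambda_r$ with $u\in\mathcal N_r$, including the empty sum. This set is deterministic. Each $t\in\mathcal T_r$ satisfies
$$\|t\|\le\lambda_r,\qquad\|t\|_\infty\le\lambda_r\sqrt{L_r/n}.$$
The sumset $\mathcal T_{\ge r}=\sum_{r'\ge r}\mathcal T_{r'}$ has logarithmic cardinality at most $Cn\lambda_r^3/L_r^2$. Also $n\lambda_r^3/L_r^2\ge\frac18\log n$, since $L\le L_r\le\sqrt n$.

For $k\ne k'$, the diagonal entries of $D_kD_{k'}^H$ are independent and centered. By Hoeffding's inequality and a union bound, with probability at least $1-n^{-4}$,
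$$|\langle D_k^Ht,D_{k'}^Ht'\rangle|\le C\|t\|_\infty\|t'\|\sqrt{n\lambda_r^3/L_r^2}\le C\lambda_r^{5/2}L_r^{-1/2}\|t'\|$$
for all $k\neq k'$, all $r$, all $t\in\mathcal T_r$ and all $t'\in\mathcal T_{\ge r}$.

Write $s_k=D_k^H\sum_rt_{k,r}$ with $t_{k,r}\in\mathcal T_r$. Since $\|s_k\|\le2$, the sums $\sum_{r'\ge r}t_{k,r'}$ and $\sum_{r'>r}t_{k,r'}$ have norm at most $2+\sum_{r'\le r}\lambda_{r'}\le C\lambda_r$. Both belong to $\mathcal T_{\ge r}$. Grouping the terms of $\langle s_k,s_{k'}\rangle$ by the smaller index gives
$$|\langle s_k,s_{k'}\rangle|\le C\sum_r\lambda_r^{7/2}L_r^{-1/2}\le CL^{-1/4}.$$
The inequality $\|h-s_k\|\le\|h\|$ implies $\|s_k\|^2\le2\operatorname{Re}\langle h,s_k\rangle$. Hence
$$\frac1K\sum_k\|s_k\|^2\le\frac2K\Big\|\sum_ks_k\Big\|\le C\big(K^{-1}+L^{-1/4}\big)^{1/2}.$$
Average (C.7) over $k$. For a large $L=L(\varphi,\varepsilon,\mu)$ and large $K$, the contribution of $\chi_>$ is at most $\varepsilon$, uniformly in $h$. Fix this $L$.

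**Step 4: bounded values.** Mollify $\chi_<$ to a smooth function $\tilde\chi$ within uniform distance $\varepsilon$. Its support and derivatives are bounded in terms of $L$ and $\varepsilon$. Put $\Phi(g,z)=\varphi_0(g)\tilde\chi(z)$.

Let $\Lambda\ge1$ exceed the Lipschitz constant of $\Phi$ and its constant in Lemma D.3. Put $\varepsilon'=\varepsilon/\Lambda$. Choose a large constant $M_0\ge\mu/\varepsilon'$, and let $M_{i+1}=M_i^2$.

For each unit $h\perp x$, there is an index $i<\lceil\varepsilon'^{-2}\rceil$ such that the entries with $M_i<\sqrt n|h_j|\le M_{i+1}$ have norm at most $\varepsilon'$. Put $M=M_i$. Let $h^\circ$ consist of the smaller entries and $h^\sharp$ of the larger ones.

The vector $h^\sharp$ is $M^{-4}$-sparse. The vector $h-h^\circ$ is $M^{-2}$-sparse, so $|\langle x,h^\circ\rangle|=|\langle x,h-h^\circ\rangle|\le\mu/M$. Thus $h^\circ$ belongs to
$$\mathcal B_i=\{v:\ \|v\|\le1,\ \|v\|_\infty\le M/\sqrt n,\ |\langle x,v\rangle|\le\varepsilon'\}.$$

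Fix $v\in\mathcal B_i$, and define
$$G_k(u)=\operatorname{avg}\Phi\big(A_kx,\ A_kv+\sqrt nFu\big).$$
For fixed $u$, Lemma D.3(ii) and $\mathbb E\varphi_0(g)=0$ give $|\mathbb EG_k(u)|\le\Lambda(\varepsilon'+M/\sqrt n)\le2\varepsilon$. By Lemma D.3(i),
$$\mathbb P(|G_k(u)|>3\varepsilon)\le C\exp(-\varepsilon'^2n/M^2).$$

Call mask $k$ *bad for $v$* if $|G_k(u)|>4\varepsilon$ for some $M^{-4}$-sparse $u$ with $\|u\|\le1$. These vectors $u$ have an $\varepsilon'$-net of logarithmic size at most $nM^{-4}\log(9eM^4/\varepsilon'^2)$. For large $M_0$, each mask is therefore bad with probability at most $e^{-c'n}$, where $c'>0$ depends only on $\varphi,\varepsilon,\mu$.

The masks are independent. So more than $\varepsilon K$ of them are bad with probability at most $2^Ke^{-c'\varepsilon Kn}$. Take a union bound over $i$ and over an $\varepsilon'$-net inside $\mathcal B_i$ of size at most $(3/\varepsilon')^{2n}$. For large $K$, the total failure probability is at most $e^{-n}$.

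Given $h$, choose a net point $v$ near $h^\circ$, and take $u=D_kh^\sharp$. Each mask that is not bad for $v$ satisfies $|\operatorname{avg}[\varphi_0(A_kx)\chi_<(A_kh)]|\le C\varepsilon$. For each bad mask, (C.2) gives the bound $C$. The contribution of $\chi_<$ is thus at most $C\varepsilon$.

The failure probabilities in the four steps sum to less than $n^{-3}$. ∎

### C.3 Proof of Lemma 6.3

Put $\varepsilon=10^{-4}$, $C_1=2^{18}\varepsilon^{-4}$ and $Z=WYW$. Consider the first $C_1p$ rounds. Each set $J$ has at most $n/(C_0\mu)^2$ elements, so throughout these rounds
$$\sum_j(1-W_{jj})\le C_1n/(C_0\mu)^2 .$$
For large $C_0$, this gives $\|x-Wx\|\le\sqrt{C_1}/C_0\le\varepsilon$. By (6.1), $\|Z\|\ge\frac34-3\varepsilon$. Hence the potential $Q=\operatorname{tr}Z^{2p}$ starts at most $n\le e^p$ and stays at least $4^{-p}$.

Fix a round and condition on the past. Let $\tau_j=(Z^{2p})_{jj}/Q$. We can write $(Z^p\xi)_j=\sqrt{Q\tau_j}\,g_j$, where the $g_j$ are standard complex Gaussians, possibly dependent. Call the round *typical* if
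$$\sum_j\tau_j|g_j|^2\ge\tfrac1{16}\qquad\text{and}\qquad\sum_j\tau_j|g_j|^4\le16 .$$
By the Paley–Zygmund and Markov inequalities, this has probability at least $\frac12(\frac{15}{16})^2-\frac18>\frac14$.

If a typical round does not stop the loop, Cauchy–Schwarz gives
$$\varepsilon^2/16\le\sum_{j\in J}\tau_j|g_j|^2\le4\Big(\sum_{j\in J}\tau_j\Big)^{1/2}.$$
The update replaces $Z$ by $SZS$, where $S$ is diagonal with entries $e^{-1/p}$ on $J$ and $1$ elsewhere. By Theorem D.4, the new potential is at most
$$\sum_jS_{jj}^{4p}(Z^{2p})_{jj}\le Q\Big(1-\tfrac12\sum_{j\in J}\tau_j\Big)\le Q\,(1-2^{-13}\varepsilon^4).$$
There are therefore fewer than $C_1p/8$ typical rounds that do not stop. By Azuma's inequality, the loop stops within $C_1p$ rounds, except with probability at most $n^{-2}$.

In each round, except with probability $2n^{-3}$, we have $\|\xi\|^2\le n^4$, and the component of $\xi$ along a leading eigenvector of $Z$ has squared modulus at least $n^{-3}$. In that case, the squared mass of $u$ on eigenvalues below $(1-\varepsilon)\|Z\|$ is at most $n^7(1-\varepsilon)^{2p}\le\varepsilon$. Thus $u^HZu\ge\frac34-5\varepsilon$. Take a union bound over the rounds.

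When the loop stops, put $v=Wu_{J^c}$. Then $v^HYv\ge\frac34-7\varepsilon$, and (6.1) gives $|\langle x,v\rangle|^2\ge1-32\varepsilon$. It follows that $|\langle x,u\rangle|\ge1-34\varepsilon$, and so $\operatorname{dist}(u,x)\le\sqrt{68\varepsilon}<0.09$. ∎

### C.4 Proof of Lemma 6.4

We first prove that
$$\mathbb E\,\Theta(g,z)\le\tfrac78|z|^2\qquad\text{for every }z\in\mathbb C. \tag{C.8}$$
Condition on $|g|$, and put $r=|z|/|g|$. The conditional mean is $2|g|^2(1-q(r))$, where $q(r)=\mathbb E\operatorname{Re}\operatorname{sgn}(1+re^{i\phi})$ and $\phi$ is uniform. It suffices to show that $(1-q(r))/r^2\le7/16$. We use the identity $\operatorname{sgn}(1+w)=(1+w)^{1/2}(1+\bar w)^{-1/2}$ for $|w|<1$.

For $r<1$, it gives
$$q(r)=\sum_{j\ge0}\binom{1/2}{j}\binom{-1/2}{j}r^{2j}.$$
All coefficients with $j\ge1$ are negative. So $(1-q(r))/r^2$ increases to $1-q(1)=1-2/\pi<7/16$.

For $r>1$, put $b=1/r$ and factor out $e^{i\phi}$. Then
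$$q(r)=\sum_{j\ge0}\binom{1/2}{j+1}\binom{-1/2}{j}b^{2j+1}\ge\frac b2+\frac{b^3}{16},$$
because all terms are positive. Hence $(1-q(r))/r^2\le b^2-b^3/2-b^5/16$. This polynomial increases on $[0,1]$ to $7/16$, which proves (C.8).

Next we approximate $\Theta$ by a sum of products. The triangle inequality gives $\Theta(g,z)\le4\min\{|g|,|z|\}^2$. With $\sigma$ as in Section C.2 and a small $\varepsilon>0$, define for $z\ne0$
$$G(g,z)=\Big(4-\frac{\Theta(g,z)}{|z|^2}\Big)\,\sigma(\varepsilon|g|)\,\big(1-\sigma(|g|/\varepsilon)\big)\big(1-\sigma(|g+z|/\varepsilon)\big).$$
Then $\Theta\le(4-G)|z|^2$. By (C.8), $\mathbb EG(g,z)\ge\frac{25}8-C\varepsilon$ for every $z\neq0$.

Use the coordinates $(\zeta,\tau)=(\operatorname{sgn}z,\,1/(1+|z|))$. Uniformly on $\varepsilon\le|g|\le2/\varepsilon$, the ratio $\Theta/|z|^2$ tends to $(\operatorname{Im}(\zeta\,\overline{\operatorname{sgn}g}))^2$ as $|z|\to0$, and to $0$ as $|z|\to\infty$. So $G$ extends to a continuous, compactly supported function on $\mathbb C\times\{|\zeta|=1\}\times[0,1]$.

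By the Stone–Weierstrass theorem, $G$ is uniformly within $\varepsilon$ of a finite sum $\sum_l\varphi_l(g)P_l(\zeta,\tau)$. Here the $\varphi_l$ are continuous and vanish at infinity, and the $P_l$ are real polynomials in $\operatorname{Re}\zeta$, $\operatorname{Im}\zeta$ and $\tau$. For $0<s\le1$, put
$$\chi_{l,s}(z)=|z|^2P_l\big(\operatorname{sgn}z,\,1/(1+s|z|)\big).$$
Then
$$s^{-2}\Theta(g,sz)\le(4+\varepsilon)|z|^2-\sum_l\varphi_l(g)\chi_{l,s}(z),$$
$$\sum_l\mathbb E\varphi_l(g)\,\chi_{l,s}(z)\ge\big(\tfrac{25}8-C\varepsilon\big)|z|^2 .$$

The gradient of $\chi_{l,s}$ is $O_\varepsilon(|z|)$, uniformly in $s$. So each $\chi_{l,s}$ is a bounded multiple of an admissible function. Apply Lemma 6.2, with small enough accuracy, to every $l$ and every $s\in\{1/n,2/n,\dots,1\}$. The derivative in $s$ is $O_\varepsilon(|z|^3)$ and $|z|\le\sqrt n$, so other values of $s$ add an error $O_\varepsilon(n^{-1/2})$.

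For $v=sh$ with $h\perp x$ a unit vector, we obtain $\operatorname{avg}\Theta(Ax,Av)\le(\frac78+C\varepsilon)s^2$. Choose $\varepsilon$ so that this constant is at most $0.89$. ∎

## D Additional Auxiliary Lemmas

**Lemma D.1.** If $\|\eta^*\|_0\le\alpha m$, then for every $b$ there is a set $S$ with $|S|\le2\alpha m$ and $\|\mathcal H(\eta^*+b)-\eta^*\|\le2\|b_S\|$.

*Proof.* Let $\Omega$ be the set that $\mathcal H$ selects. Enlarge the support of $\eta^*$ to a set $\Omega^*$ of the same size. The selection rule gives $\|(\eta^*+b)_{\Omega^*\setminus\Omega}\|\le\|b_{\Omega\setminus\Omega^*}\|$. Hence the squared error is
$$\|b_\Omega\|^2+\|\eta^*_{\Omega^*\setminus\Omega}\|^2\le\|b_\Omega\|^2+\big(\|b_{\Omega\setminus\Omega^*}\|+\|b_{\Omega^*\setminus\Omega}\|\big)^2\le3\|b_{\Omega\cup\Omega^*}\|^2.\qquad∎$$

In the next lemma, $|\cdot|$ denotes the Euclidean norm on $\mathbb C^R$.

**Lemma D.2** (Multiscale approximation). Let $U\in\{F,F^H\}$, $R\ge1$, $0<\delta\le1$, $0<\gamma\le\frac12$ and $3\le N\le n$. Put $B_l=2^{-l}\sqrt{\delta N/n}$. There is a deterministic countable collection of triples $(l,b,\kappa)$, with $l\ge1$ and $b:[n]\to\mathbb C^R$, such that
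$$\max_j|b(j)|\le6B_l\ \text{ for each triple},\qquad\sum_{\text{triples}}e^{-\kappa}\le n^{-6},$$
and with the following property.

Let $u_1,\dots,u_R$ be $\delta$-sparse with $\sum_k\|u_k\|^2\le1$, and put $V(j)=((Uu_k)_j)_{k\le R}$. Then there are a set $J$ and triples $(l,b_l,\kappa_l)_{l\ge1}$ in the collection, such that the $b_l$ have disjoint supports in $J^c$ and:

(i) $|V(j)|>B_0$ on $J$, and $J$ is empty if $N=n$;

(ii) $|V(j)-\sum_lb_l(j)|\le\gamma|V(j)|$ for $j\notin J$;

(iii) $\sum_lB_l^2\kappa_l\le C\gamma^{-2}\psi(\delta)(R+\log N)$.

*Proof.* **Descent.** Let $\mathcal E$ be a $\frac12$-net of the unit sphere of $\mathbb C^R$ with $|\mathcal E|\le25^R$. An *atom* is a tuple $a=(\zeta_kU^H\mathbf 1_{\{j\}})_{k\le R}$, indexed by $j\in[n]$ and $\zeta\in\mathcal E$. For $\theta\in(\mathbb C^n)^R$, put
$$q=2\log(e/\delta),\qquad\Psi(\theta)=\frac{n^{1-2/q}}{2(q-1)}\sum_k\|\theta_k\|_q^2 .$$
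For $q\ge2$, the function $\|\cdot\|_q^2$ at $\theta+v$ exceeds its linearization at $\theta$ by at most $(q-1)\|v\|_q^2$. This is the uniform smoothness of $\ell_q$ (Ball, Carlen and Lieb, 1994). Since the entries of $U$ have modulus $n^{-1/2}$, every atom satisfies
$$\Psi(\theta+ta)\le\Psi(\theta)+t\operatorname{Re}\langle\nabla\Psi(\theta),a\rangle+t^2/2 .$$
By Hölder's inequality and sparsity, $|\langle\theta,u\rangle|\le\delta^{1/2-1/q}\sqrt{2(q-1)\Psi(\theta)}$. So the potential $\Psi(\theta)-\operatorname{Re}\langle\theta,u\rangle$ is always at least $-e\psi(\delta)$.

Define $V_\theta$ like $V$, with $\nabla\Psi(\theta)$ in place of $u$. Start from $\theta=0$ and run stages $l=0,1,\dots$. In stage $l$, while some $j$ has $|V(j)-V_\theta(j)|>\gamma B_l$, choose $\zeta\in\mathcal E$ with
$$\operatorname{Re}\langle\zeta,V(j)-V_\theta(j)\rangle\ge\gamma B_l/2,$$
and add $\gamma B_l/2$ times the corresponding atom to $\theta$. Each step lowers the potential by at least $\gamma^2B_l^2/8$. If stage $l$ takes $r_l$ steps, then
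$$\sum_lr_lB_l^2\le8e\,\gamma^{-2}\psi(\delta). \tag{D.1}$$
Let $V_l$ be $V_\theta$ at the end of stage $l$.

**Levels.** Assign $j$ to the first $l$ with $|V_l(j)|\ge2B_l$. Then $|V(j)|>B_l$, and so $|V(j)-V_l(j)|\le\gamma|V(j)|$. If $l\ge1$, comparison with the previous stage gives $|V_l(j)|\le4B_l+3\gamma B_l\le6B_l$. An index that is never assigned has $V(j)=0$.

Let $J$ be the set assigned to level $0$. Let $b_l$ be $V_l$ restricted to the set assigned to level $l$. Sparsity gives $|V(j)|\le\sqrt\delta$, so $J$ is empty when $N=n$. This proves (i) and (ii).

**Counting.** The function $b_l$ is determined by the multisets of atoms used in stages $0,\dots,l$. Include one triple for each such sequence of multisets that arises, with
$$\kappa_l=l+6\log n+\sum_{i=0}^l\big(r_i\log(N|\mathcal E|)+2n/N\big).$$
The sum of $(N|\mathcal E|)^{-\text{size}}$ over all multisets of atoms is $(1-1/(N|\mathcal E|))^{-n|\mathcal E|}\le e^{2n/N}$. Hence $\sum e^{-\kappa}\le n^{-6}$.

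Finally, $\sum_{l\ge i}B_l^2\le2B_i^2$, so (D.1) gives
$$\sum_lB_l^2\kappa_l\le C\gamma^{-2}\psi(\delta)(R+\log N)+CB_0^2\,(n/N+\log n).$$
Since $(\log n)/n\le(\log N)/N$, the last term is at most $C\delta\log N$. This proves (iii). ∎

**Lemma D.3.** Let $\Phi:\mathbb C^2\to\mathbb R$ be a sum of smooth, compactly supported functions of $(g,z)$, of $g$ alone, and of $z$ alone. Let $\|x\|=1$, $\|v\|\le1$ and $\|x\|_\infty,\|v\|_\infty\le M/\sqrt n$. Fix $b\in\mathbb C^n$ and $w\in\mathbb R^n$, and put $X=\Phi(A_kx,A_kv+b)$. Then:

(i) $\mathbb P\big(|\langle w,X-\mathbb EX\rangle|>\Lambda M\|w\|\sqrt\kappa\big)\le Ce^{-\kappa}$ for all $\kappa>0$;

(ii) $|\mathbb EX_j-\mathbb E\Phi(g,\langle x,v\rangle g+g'+b_j)|\le\Lambda M/\sqrt n$, where $g'\sim\mathcal{CN}(0,\|v\|^2-|\langle x,v\rangle|^2)$ is independent of $g$.

Here $\Lambda$ depends only on the support radii of the summands and on bounds for their derivatives up to order three.

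*Proof.* Talagrand's inequality states that a convex $1$-Lipschitz function of independent variables in the unit disc deviates from its mean by more than $t$ with probability at most $Ce^{-t^2/C}$ (Tao, 2012, Theorem 2.1.13).

Each summand of $\Phi$ becomes convex after adding a large multiple of $\sqrt{1+|\cdot|^2}$ in its own variables. So $\Phi$ is a difference of convex Lipschitz functions. The vectors $A_kx$ and $A_kv$ are linear, $M$-Lipschitz functions of the mask. Splitting $w$ by sign, we write $\langle w,X\rangle$ as a difference of convex functions of the mask, with Lipschitz constants $O_\Phi(M\|w\|)$. This proves (i).

The pair $((A_kx)_j,(A_kv)_j)$ is a sum of independent centered vectors whose third absolute moments sum to at most $CM/\sqrt n$. Since $\mathbb Ed_{kj}^2=0$, its real covariance matrix is that of $(g,\langle x,v\rangle g+g')$. Lindeberg's replacement of the summands by Gaussians gives (ii). ∎

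**Theorem D.4** (Lieb and Thirring, 1976). For positive semidefinite matrices $S$ and $Z$ and an integer $r\ge1$, $\operatorname{tr}(SZS)^r\le\operatorname{tr}(S^rZ^rS^r)$.

## References

Ball, K., Carlen, E. and Lieb, E. (1994). Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.* **115**.

Bhatia, K., Jain, P. and Kar, P. (2015). Robust regression via hard thresholding. *NeurIPS*.

Błasiok, J., Lopatto, P., Luh, K., Marcinek, J. and Rao, S. (2019). An improved lower bound for sparse reconstruction from subsampled Hadamard matrices. *FOCS*.

Burstein, W., Iosevich, A. and Krause, B. (2026a). Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568.

Burstein, W., Iosevich, A. and Krause, B. (2026b). A hierarchical online-compression approach to proportional subsets of bounded orthonormal systems. arXiv:2610.39025.

Cai, J.-F., Jin, Z., Wu, T. and Xia, R. (2026). Stable recovery and benign overparameterized landscapes for phase retrieval from coded diffraction patterns. arXiv:2609.30825.

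Candès, E., Li, X. and Soltanolkotabi, M. (2015). Phase retrieval from coded diffraction patterns. *Appl. Comput. Harmon. Anal.* **39**.

Chang, M.-C. (2002). A polynomial bound in Freiman's theorem. *Duke Math. J.* **113**.

Chen, J., Wang, L., Zhang, X. and Gu, Q. (2017). Robust Wirtinger flow for phase retrieval with arbitrary corruption. arXiv:1704.06256.

Chen, P., Fannjiang, A. and Liu, G.-R. (2018). Phase retrieval with one or two diffraction patterns by alternating projections with the null initialization. *J. Fourier Anal. Appl.* **24**.

Dong, Y., Hopkins, S. and Li, J. (2019). Quantum entropy scoring for fast robust mean estimation and improved outlier detection. *NeurIPS*.

Donoho, D. and Stark, P. (1989). Uncertainty principles and signal recovery. *SIAM J. Appl. Math.* **49**.

Duchi, J. and Ruan, F. (2019). Solving (most) of a set of quadratic equalities: composite optimization for robust phase retrieval. *Inf. Inference* **8**.

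Green, B. (2005). Counting sets with small sumset, and the clique number of random Cayley graphs. *Combinatorica* **25**.

Gross, D., Krahmer, F. and Kueng, R. (2017). Improved recovery guarantees for phase retrieval from coded diffraction patterns. *Appl. Comput. Harmon. Anal.* **42**.

Hand, P. (2017). PhaseLift is robust to a constant fraction of arbitrary errors. *Appl. Comput. Harmon. Anal.* **42**.

Haviv, I. and Regev, O. (2016). The restricted isometry property of subsampled Fourier matrices. *SODA*.

Huang, G. and Li, S. (2026). PhaseLift for coded diffraction patterns: optimal sampling rate. arXiv:2608.02450.

Huang, G., Li, S. and Xu, H. (2023). Adversarial phase retrieval via nonlinear least absolute deviation. arXiv:2312.06190.

Huang, M. and Wang, T. (2026). The Gauss–Newton method for phase retrieval from coded diffraction patterns. arXiv:2610.18021.

Huang, M., Wen, J. and Zhang, R. (2025). Recovery performance of PhaseLift for phase retrieval from coded diffraction patterns. arXiv:2509.10300.

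Jambulapati, A., Li, J. and Tian, K. (2020). Robust sub-Gaussian principal component analysis and width-independent Schatten packing. *NeurIPS*.

Lieb, E. and Thirring, W. (1976). Inequalities for the moments of the eigenvalues of the Schrödinger Hamiltonian and their relation to Sobolev inequalities. In *Studies in Mathematical Physics*. Princeton University Press.

Tao, T. (2012). *Topics in Random Matrix Theory*. American Mathematical Society.

Yi, X., Park, D., Chen, Y. and Caramanis, C. (2016). Fast algorithms for robust PCA via gradient descent. *NeurIPS*.

Zhang, H., Chi, Y. and Liang, Y. (2016). Provable non-convex phase retrieval with outliers: median truncated Wirtinger flow. *ICML*.
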